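# The Price of Undisclosed Leader Dynamics in Resilient Output Containment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much steady-state containment accuracy is lost when the leaders' dynamics are withheld from the followers. The followers are known stabilizable linear systems, possibly nonminimum phase, with convex constraints on their nominal motion and actuator attacks that preserve the control direction. The leaders are bounded and Lipschitz with unknown bounds, and estimates of their positions are relayed over a fixed digraph. Accuracy is the ultimate distance from a follower to the hull of the leaders that reach it.

For each tolerance $\varepsilon>0$, we give one continuous adaptive protocol that uses no leader model. It meets the tolerance whenever some causal controller that knows the model and observes the leaders' positions can guarantee a smaller error uniformly over that model. The model may be nonlinear or nondeterministic. A second protocol, with unbounded memory, needs no tolerance and matches a controller that knows the entire future. It requires compact constraints and leaders whose past determines their future, such as bounded motions of real-analytic exosystems. For general leaders the tolerance cannot be removed. If a speed-limited follower can hover anywhere in the plane and has two or more leaders, every guarantee of a deterministic model-free controller is matched by the first protocol, except possibly at one threshold value.

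## I. INTRODUCTION

Containment control steers the outputs of a group of followers toward the moving convex hull of several leaders. Designs based on output regulation [2] use a model of the leaders. Nematollahi, Khorasani, and Meskin [1] point out that security policies may forbid sharing this model. They construct an attack-resilient protocol that needs neither the model nor bounds on the leaders' motion. Their followers are minimum phase and unconstrained, and the physical outputs retain a residual set by a command filter.

This leaves open what the policy itself costs. Part of a residual comes from the physical limits of the follower and would remain after disclosure. The rest is the price of nondisclosure. To measure it, a model-free protocol must be compared with every controller that could have been designed from the model.

Existing designs make narrower comparisons. Robust containment protocols [3] treat leaders that share the followers' dynamics and have bounded inputs. Internal models for uncertain exosystems [4], [5] assume a linear exosystem. The identification-based regulator in [6] allows nonlinear exosystems, but assumes minimum phase and bounds the error through the best model in a chosen model set.

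Adaptive worst-case optimality has been obtained by Yakubovich's method of goal inequalities [7], [8], and finite-mistake guarantees by consistent model chasing [9]. These methods start from a parametrized family of models with a controller for each member. Online control [10], [11] competes with broad policy classes in cumulative cost. Sublinear regret, however, allows large containment errors to recur forever.

This paper compares ultimate peak errors and does not parametrize the leader models. Under the assumptions of Section II, it makes three contributions.

First, nondisclosure costs nothing once a tolerance is fixed. An explicit adaptive law meets any prescribed tolerance above the model-based optimum, and its order stops growing after a finite time (Theorem 1).

Second, for predictable leaders and compact constraints, a protocol without a tolerance attains the noncausal optimum (Theorem 2). It therefore achieves exact physical containment whenever any admissible motion of the follower does.

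Third, for speed-limited followers that can hover away from the origin, with at least two outputs and two leaders, no deterministic model-free controller is exact whenever a model-based one is. If hovering is possible arbitrarily far away, the protocols of Theorem 1 give the best possible guarantees, except possibly at the threshold itself (Theorem 3).

Several ingredients are borrowed. The network and recovery layers follow [1]. Approximation by a filter bank and a static readout is due to Boyd and Chua [12]. The gradient law is in the spirit of [7], its parametrization resembles [10], and growing a controller with the accumulated error goes back to Mårtensson [13]. Forecasting by analogues is due to Lorenz [14], and tracking a mixture of candidate trajectories is used in [11]. The new steps are the reduction of arbitrary model-based controllers to one fixed filter bank, the mixing rule behind Theorem 2, and the lower bound.

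## II. Problem Formulation

### A. Network Topology

Followers $i\in\mathcal F$ and leaders $\ell\in\mathcal T$ communicate over a fixed finite digraph, with $a_{ij}>0$ when $j$ transmits to $i$. Leaders receive nothing. Let $\mathcal T_i$ be the set of leaders with a directed path to $i$.

**Assumption 1.** Every $\mathcal T_i$ is nonempty.

Let $\phi_\ell(t)\in\mathbb R^m$ be the position of leader $\ell$. We fix a follower $i$, usually omit its index, and write
$$w=\operatorname{col}(\phi_\ell:\ell\in\mathcal T_i),\qquad d(y,w)=\operatorname{dist}\big(y,\operatorname{co}\{\phi_\ell:\ell\in\mathcal T_i\}\big).$$
The function $d$ is convex in $y$ and 1-Lipschitz in each argument. It bounds the distance to the hull of all leaders. Only $\mathcal T_i$ is used because the follower cannot exclude that the other leaders coincide with members of $\mathcal T_i$.

### B. Followers' Dynamics

Each follower has its own known dynamics
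$$\dot x=Ax+Bu,\qquad y=Cx\in\mathbb R^m,\qquad u\in\mathbb R^{n_u}.\tag{1}$$

**Assumption 2.** There are known $P\succ0$ and $\alpha>0$ with $A^TP+PA-\alpha PBB^TP\prec0$, and $B^TPx$ is measured.

This holds for every stabilizable follower with measured state. By [1, Lemma 1], it also holds for the followers of [1] without measuring their zero dynamics. Set $K=-\frac\alpha2B^TP$, so that $F=A+BK$ is Hurwitz.

A *plan* is a pair $p=(z,v)$ satisfying $\dot z=Az+Bv$ almost everywhere. The constraints are given by a known closed convex set $Z$ of state-input pairs that contains a ball $r_0\mathbb B$, $r_0>0$, about the origin. By convexity,
$$(1-a)Z+(a-b)r_0\mathbb B\subset(1-b)Z,\qquad 0\le b\le a\le1.\tag{2}$$

A run of the follower is *admissible* if $x-z\to0$ for some bounded plan with $\operatorname{dist}(p(t),Z)\to0$. The constraints are placed on the plan because an attacker can change the delivered input instantaneously. The *residual* of a run is $\limsup_{t\to\infty}d(y(t),w(t))$.

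### C. Leaders' Dynamics

**Assumption 3.** Each $\phi_\ell$ is bounded and Lipschitz on $[0,\infty)$, with unknown constants.

A *leader model* is a set $\mathcal M$ of continuous trajectories on $[0,\infty)$ that is compact under locally uniform convergence and invariant under forward time shifts. The outputs of an exosystem on a compact invariant set form a model. So do all motions with given position and speed bounds. The closure $\mathcal M_w$ of the forward shifts of $w$ is the smallest model containing $w$.

An *informed controller* for $\mathcal M$ assigns a plan $p^\omega=(z^\omega,v^\omega)$ to each $\omega\in\mathcal M$. We require only that $(\omega,t)\mapsto p^\omega(t)$ be bounded and Borel, and that $p^\omega(t)$ depend only on $\omega|_{[0,t]}$. Such a controller may be discontinuous, time varying, and infinite dimensional. It sees the leaders' positions directly and suffers no attack.

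The controller *guarantees* $r$ if, for some $T_0>0$,
$$p^\omega(t)\in Z,\qquad d(Cz^\omega(t),\omega(t))\le r\qquad(\omega\in\mathcal M,\ t\ge T_0).\tag{3}$$
We use two benchmarks.

- The *informed optimum* $\rho(w)$ is the infimum of the values guaranteed by informed controllers, over all models containing $w$.
- The *clairvoyant optimum* $\rho_c(w)$ is the infimum of $\limsup_t d(Cz(t),w(t))$ over all bounded plans with $\operatorname{dist}(p(t),Z)\to0$, causal or not.

Thus $\rho_c(w)\le\rho(w)$, and no admissible run has residual below $\rho_c(w)$.

### D. Actuator Attacks

When the controller commands $u^c$, the plant receives $u=\Delta(t)u^c+\psi(x,t)$.

**Assumption 4.** The matrix $\Delta$ is measurable and bounded, and $s^T\Delta(t)s\ge\chi\|s\|^2$ for all $s,t$. The function $\psi$ is Carathéodory, and $\|\psi\|\le\kappa\bar\psi(x,t)$. The envelope $\bar\psi$ is continuous, computable from the measurements, and bounded on bounded sets of $x$ uniformly in $t$. The constants $\chi,\kappa>0$ and the bound on $\Delta$ are unknown.

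This includes the attack class of [1].

**Problem 1.** Under Assumptions 1–4, determine how closely a distributed protocol that uses no leader model can approach $\rho(w)$ and $\rho_c(w)$ with admissible runs.

## III. Control Architecture and Main Results

The architecture is a cascade. A network interface estimates $w$, a planner turns the estimate into a plan, and a recovery law executes the plan. No physical state is transmitted, so attacks do not propagate between followers.

### A. Network Interface and Virtual-Actuator Recovery

The leaders' labels are first forwarded along the edges. For each $\ell\in\mathcal T_i$, follower $i$ then runs
$$
\begin{aligned}
\vartheta_{i\ell}&=\sum_{j\in\mathcal F:\,\ell\in\mathcal T_j}a_{ij}(\sigma_{i\ell}-\sigma_{j\ell})+a_{i\ell}(\sigma_{i\ell}-\phi_\ell),\\
\dot\sigma_{i\ell}&=-\vartheta_{i\ell}-\frac{\gamma_{i\ell}^2\vartheta_{i\ell}}{\gamma_{i\ell}\|\vartheta_{i\ell}\|+e^{-t}},\qquad
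\dot\gamma_{i\ell}=-e^{-t}\gamma_{i\ell}+\|\vartheta_{i\ell}\|,
\end{aligned}\tag{4}
$$
with $\gamma_{i\ell}(0)>0$. This is the protocol of [1] on the subgraph reachable from $\ell$, with $\ell$ as its only leader.

Theorem 2 of [1] and its proof show the following. For bounded Lipschitz leaders from which every follower is reachable, this protocol has a complete bounded solution, and the distance from each interface state to the leaders' hull tends to zero. Here the hull is $\{\phi_\ell\}$. Hence $\hat w=\operatorname{col}(\sigma_{i\ell}:\ell\in\mathcal T_i)$ satisfies
$$\hat w(t)-w(t)\to0.\tag{5}$$
In particular, $\hat w$ is bounded and uniformly continuous.

Given a plan $(z,v)$, put $s=B^TP(x-z)$ and $\Lambda=1+\|v\|+\|s\|+\bar\psi$. Apply the following simplified form of the recovery law of [1]:
$$u^c=v-\frac{\beta^2\Lambda^2s}{\beta\Lambda\|s\|+e^{-t}},\qquad\dot\beta=\Lambda\|s\|,\qquad\beta(0)>0.\tag{6}$$

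**Lemma 1.** Under Assumptions 2 and 4, if the plan is bounded, every maximal solution of (1), (6) is complete, $x,\beta,u^c,u$ are bounded, and $x-z\to0$.

*Proof.* Let $\tilde x=x-z$. By Assumption 4, there is a constant $\beta^*$ with
$$\alpha\|s\|^2+2s^T\big((\Delta-I)v+\psi\big)\le2\chi\beta^*\Lambda\|s\|.$$
Since $a^2/(a+b)\ge a-b$ for $a\ge0$ and $b>0$,
$$2s^T\Delta(u^c-v)\le-2\chi\beta\Lambda\|s\|+2\chi e^{-t}.$$
Therefore, for some $c>0$,
$$\frac d{dt}\big[\tilde x^TP\tilde x+\chi(\beta-\beta^*)^2\big]\le-c\|\tilde x\|^2+2\chi e^{-t}.$$
So $\tilde x$ and $\beta$ are bounded, the solution is complete, and $\tilde x\in L_2$. As $\|u^c-v\|\le\beta\Lambda$, the inputs and $\dot{\tilde x}$ are bounded. Barbalat's lemma gives $\tilde x\to0$. ∎

### B. Reduction of Informed Controllers to a Fixed Filter Bank

Extend $w$ and $\hat w$ to negative times by their initial values, and write $S_t\omega=\omega(t+\cdot)$. By the Arzelà–Ascoli theorem, the shifts of $\hat w$ have compact closure $\mathcal X$ under locally uniform convergence on $\mathbb R$.

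Let $\Omega\subset\mathcal X$ be the set of limit points of $S_t\hat w$ as $t\to\infty$. It is compact and invariant under all shifts. By (5), it is also the limit set of $S_tw$. For continuous $H:\mathcal X\to\mathbb R$,
$$\limsup_{t\to\infty}H(S_t\hat w)=\max_\Omega H.\tag{7}$$

Consider vector variables $\xi_1,\xi_2,\dots$, each of the dimension of $w$. List as $g_1,g_2,\dots$ all functions
$$\mathbf e\cos\Big(b+\sum_kc_k^T\xi_k\Big),$$
where $\mathbf e$ is a coordinate vector of $\mathbb R^{n_u}$, $b\in\{0,\pi/2\}$, and the $c_k$ are rational vectors, finitely many of them nonzero. Order the list so that $g_j$ involves only $\xi_1,\dots,\xi_j$.

We also regard $g_j$ as a continuous function on $\mathcal X$ by substituting
$$\xi_k=\int_0^\infty e^{-ks}\omega(-s)\,ds.$$
Let $\mathcal G$ be the space of finite linear combinations of these functions. For a bounded Borel function $f$ on $\Omega$ or $\mathcal X$, define its steady-state response by
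$$z_f(\omega)=\int_0^\infty e^{Fs}Bf(S_{-s}\omega)\,ds,\qquad p_f=(z_f,Kz_f+f).$$
The map $f\mapsto p_f$ is linear, and $p_f$ is continuous when $f$ is.

**Lemma 2.** For every $r>\rho(w)$ and $\eta>0$, there is $f\in\mathcal G$ such that, for all $\omega\in\Omega$,
$$\operatorname{dist}(p_f(\omega),Z)<\eta,\qquad d(Cz_f(\omega),\omega(0))<r+\eta.$$

*Proof.* Define
$$h(p,\omega)=\operatorname{dist}(p,Z)+[d(Cz,\omega(0))-r]_+ .$$
This function is convex and Lipschitz in $p=(z,v)$, uniformly in $\omega$. We seek $f\in\mathcal G$ with $h(p_f(\omega),\omega)<\eta$ on $\Omega$.

*Step 1: removing time dependence.* Take a model $\mathcal M\ni w$ and an informed controller that satisfies (3) and is bounded by $c$. For $\omega\in\Omega$ and $\tau\in\mathbb R$, let $\omega_\tau$ be the restriction of $S_\tau\omega$ to $[0,\infty)$. It is a limit of forward shifts of $w$, so $\omega_\tau\in\mathcal M$.

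Let $\zeta$ be a $C^1$ probability density with compact support in $(T_0,\infty)$. Average copies of the controller started at different past times:
$$\bar p(\omega)=(\bar z,\bar v)(\omega)=\int\zeta(s)\,p^{\omega_{-s}}(s)\,ds.$$
This function is bounded and Borel, and depends only on $\omega|_{(-\infty,0]}$. Since $\omega_{-s}(s)=\omega(0)$, condition (3) and convexity give $h(\bar p(\omega),\omega)=0$.

Put $\bar f=\bar v-K\bar z$. We have $\bar z(S_t\omega)=\int\zeta(t-\tau)z^{\omega_\tau}(t-\tau)\,d\tau$. By Fubini's theorem, this is absolutely continuous in $t$, with
$$\frac d{dt}\bar z(S_t\omega)=F\bar z(S_t\omega)+B\bar f(S_t\omega)+\int\zeta'(t-\tau)z^{\omega_\tau}(t-\tau)\,d\tau.$$
The last term has norm at most $c\|\zeta'\|_{L_1}$. Since $\bar z(S_t\omega)$ is bounded on $\mathbb R$,
$$\|\bar z(\omega)-z_{\bar f}(\omega)\|\le c\|\zeta'\|_{L_1}\int_0^\infty\|e^{Fs}\|\,ds.$$
Dilating $\zeta$ makes this arbitrarily small. The input components of $\bar p$ and $p_{\bar f}$ differ by $K(\bar z-z_{\bar f})$. We may therefore assume
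$$h(p_{\bar f}(\omega),\omega)\le\eta/2\qquad(\omega\in\Omega).\tag{8}$$

*Step 2: approximation in mean.* Let $\Omega^-$ be the compact metrizable space of restrictions of elements of $\Omega$ to $(-\infty,0]$. The integrals $\xi_k$ separate its points. Indeed, after the substitution $\tau=e^{-s}$, the difference of two pasts with equal integrals is a bounded continuous function on $(0,1]$ orthogonal to all polynomials, and hence vanishes.

The scalar cosines in our list thus span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, $\mathcal G$ is uniformly dense in $C(\Omega^-,\mathbb R^{n_u})$.

A continuous surjection between compact metric spaces has a Borel right inverse [15, Ch. I, Thm. 4.2]. Applied to $\Omega\to\Omega^-$, this shows that $\bar f$ is a Borel function on $\Omega^-$. Consequently, $\bar f$ lies in the $L_1$ closure of $\mathcal G$ for every finite Borel measure on $\Omega$.

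*Step 3: from mean to worst case.* Suppose that no suitable $f$ exists. Then the convex set
$$\{H\in C(\Omega):H\ge h(p_f(\cdot),\cdot)\text{ for some }f\in\mathcal G\}$$
is disjoint from the open convex set $\{H:\max H<\eta\}$. The Hahn–Banach and Riesz theorems give a nonzero separating measure $\mu$. It is nonnegative because the second set is stable under subtracting nonnegative functions. After normalizing it to a probability measure,
$$\int h(p_f(\omega),\omega)\,d\mu\ge\eta\qquad(f\in\mathcal G).\tag{9}$$

Define a finite measure $\tilde\mu$ on $\Omega$ by
$$\int H\,d\tilde\mu=\int\Big[H(\omega)+\int_0^\infty\|e^{Fs}B\|H(S_{-s}\omega)\,ds\Big]d\mu.$$
Then
$$\int\|p_f-p_{\bar f}\|\,d\mu\le(1+\|K\|)\int\|f-\bar f\|\,d\tilde\mu.$$
By Step 2, the right side can be made arbitrarily small with $f\in\mathcal G$. Since $h$ is Lipschitz in $p$, (8) contradicts (9). ∎

### C. Adaptive Planning for a Prescribed Tolerance

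Fix $\varepsilon>0$. For integers $n\ge2$, define
$$J_n(p,w)=\tfrac12\operatorname{dist}\big(p,(1-\tfrac1n)Z\big)^2+\tfrac12\big[d(Cz,w)-(1-\tfrac1n)\varepsilon\big]_+^2 .$$
The two terms are halved squared distances from $p$ and $Cz$ to closed convex sets. Hence $J_n$ is convex in $p$, and its gradient in $p$ is continuous and $(1+\|C\|^2)$-Lipschitz in $p$.

The planner has a counter $q$, with $q(0)=2$, and order $n=\lfloor q\rfloor$. With
$$R=\big[g_1(\xi),\ \tfrac12g_2(\xi),\ \dots,\ \tfrac1ng_n(\xi)\big],\qquad\Psi=\operatorname{col}(X,KX+R),$$
its equations are
$$
\begin{aligned}
\dot\xi_k&=-k\xi_k+\hat w\quad(k\le n),&\dot X&=FX+BR,\\
\dot\theta&=-\Psi^T\nabla J_n(\Psi\theta,\hat w),&\dot q&=J_n(\Psi\theta,\hat w)+\|\dot\theta\|,\\
\dot z&=Az+Bv,&v&=Kz+R\theta.
\end{aligned}\tag{10}
$$
All states other than $q$ start at zero. This includes the filters, columns of $X$, and entries of $\theta$ that are added when $n$ increases.

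**Theorem 1.** Under Assumptions 1–4, consider the protocol (4), (10), (6). The plan $p=(z,v)$ exists and is continuous on $[0,\infty)$. The counter $q$ is bounded if and only if $\rho(w)<\varepsilon$.

In that case, the order $n$ is eventually constant, $\theta$ converges, all signals of the follower are bounded, and $x-z\to0$. Moreover, for some finite $T$,
$$p(t)\in Z,\qquad d(y(t),w(t))<\varepsilon\qquad(t\ge T).$$

*Proof.* Since $\sum j^{-2}<\infty$ and $F$ is Hurwitz, $\|\Psi\|\le c$ for a constant $c$ independent of $n$ and $t$. Thus $\|\dot\theta\|\le c'(1+\|\theta\|)$, also uniformly in $n$. It follows that $\theta$ and $q$ are bounded on bounded intervals. The order therefore changes finitely often on each such interval, and the solution is complete. New entries of $\theta$ start at zero, so $v$ is continuous.

*Step 1: if $\rho(w)<\varepsilon$, then $q$ is bounded.* Let $\bar w=\sup_t\|w(t)\|$. Choose, in order, $r\in(\rho(w),\varepsilon)$, $a\in(0,\frac12)$, and $\eta>0$ such that
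$$2\eta\le ar_0,\qquad r+2a\bar w+(1+\|C\|)\eta\le(1-a)\varepsilon.\tag{11}$$
Take $f$ from Lemma 2, and write $(1-2a)f=\sum_j\theta_j^*g_j/j$, a finite sum.

Suppose that $q\to\infty$. Eventually every term of this sum is active and $n\ge1/a$. Pad $\theta^*$ with zeros and set $p^*=(z^*,v^*)=\Psi\theta^*$. The stable filters forget their initial states, so
$$p^*(t)-(1-2a)p_f(S_t\hat w)\to0.$$
Use Lemma 2, (7), the convexity of $d$, and $d(0,\omega(0))\le\bar w$ on $\Omega$. For all large $t$ they give
$$\operatorname{dist}(p^*,(1-2a)Z)<\eta,\qquad d(Cz^*,\hat w)<r+\eta+2a\bar w.$$
By (2) and (11), $J_n(\cdot,\hat w(t))$ then vanishes on the ball of radius $\eta$ about $p^*(t)$.

Evaluate $J_n$ and $\nabla J_n$ at $\Psi\theta$. Convexity gives $0\ge J_n+\nabla J_n^T(p^*+b-\Psi\theta)$ for every $\|b\|\le\eta$. Maximizing over $b$,
$$\nabla J_n^T\Psi(\theta-\theta^*)\ge J_n+\eta\|\nabla J_n\|.$$
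Hence
$$\frac d{dt}\,\tfrac12\|\theta-\theta^*\|^2\le-J_n-\frac\eta c\|\dot\theta\|\le-\min\{1,\eta/c\}\,\dot q.$$
The quantity $\|\theta-\theta^*\|$ does not jump when $n$ increases. Integration bounds $q$, a contradiction.

*Step 2: if $q$ is bounded, the specification is met.* Since $q$ is nondecreasing, $n$ is eventually constant. Both $J_n$ and $\dot\theta$ are integrable, so $\theta$ has a limit $\theta^\infty$. On the final interval, $\Psi$, $\theta$, and $\hat w$ are bounded and uniformly continuous. Barbalat's lemma gives $J_n(\Psi\theta,\hat w)\to0$.

Furthermore,
$$\frac d{dt}(z-X\theta)=F(z-X\theta)-X\dot\theta,$$
and the forcing is integrable. Hence $p-\Psi\theta\to0$. The plan is therefore bounded, and
$$\operatorname{dist}\big(p,(1-\tfrac1n)Z\big)\to0,\qquad\limsup_{t\to\infty}d(Cz,w)\le(1-\tfrac1n)\varepsilon.\tag{12}$$
Lemma 1 and (2) give the stated conclusions.

*Step 3: if $q$ is bounded, then $\rho(w)<\varepsilon$.* Freeze $n$ at its final value and $\theta$ at $\theta^\infty$. Drive the equations for $\xi$ and $z$ by $\omega\in\mathcal M_w$ from zero initial states. This defines an informed controller that is continuous in $\omega$.

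The filters are exponentially stable, the $g_j$ are Lipschitz, $\theta\to\theta^\infty$, and (5) holds. Thus $p^{w(s+\cdot)}(t)-p(s+t)\to0$ as $t\to\infty$, uniformly in $s\ge0$. By (12) and (2), condition (3) holds with $r=(1-\frac1{2n})\varepsilon$ and a common $T_0$ for all shifts of $w$. By continuity, it holds on $\mathcal M_w$. ∎

Thus a divergent counter means that no disclosed model would have allowed a guarantee below $\varepsilon$. The plan in (10) may leave $Z$ during adaptation. This can be prevented if input jumps are allowed.

**Corollary 1.** Under the same assumptions, $p$ can be causally replaced by a plan $\tilde p$ that starts at the origin, has piecewise continuous input, and lies in $Z$ for all $t\ge0$, whatever the value of $\rho(w)$. If $\rho(w)<\varepsilon$, its input jumps finitely often and $\tilde p-p\to0$, so the tolerance is still met.

*Proof.* Let $\mathcal V$ be the set of initial states of continuous plans that stay in $Z$ and tend to zero. It is convex, and the feedback $v=Kz$ shows that it contains a neighborhood of zero. Let $N$ be the Minkowski functional of $Z\cap(\mathcal V\times\mathbb R^{n_u})$. It is Lipschitz, and $N<1$ implies membership in that set.

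For a ramp $\lambda(t)\in[0,1]$, the plan with input $\tilde v=K\tilde z+\lambda R\theta$ satisfies
$$\frac d{dt}(\tilde z-\lambda z)=F(\tilde z-\lambda z)-\dot\lambda z,\qquad\tilde v-\lambda v=K(\tilde z-\lambda z).\tag{13}$$

Start with the zero plan and make attempts $j=2,3,\dots$. Attempt $j$ begins once $t\ge j$, $\|\tilde z\|\le1/j$, and $N(\tilde z,K\tilde z)\le1/4$. It uses the input above, with $\lambda$ rising from 0 to 1 at slope $1/j$ and then staying at 1. If $N(\tilde p)$ reaches $1-1/j$, abandon the attempt. At that time $\tilde z\in\mathcal V$, so follow a plan in $Z$ tending to zero until the next attempt begins. Hence $\tilde p\in Z$ at all times.

Now let $\rho(w)<\varepsilon$, and put $c=1-1/(2n)$ with $n$ the final order. For large $t$, consider an auxiliary plan that starts at $z(t)$ and lowers $\lambda$ from 1 to 0 at a small fixed slope. By (12), (13), and (2), it stays in $cZ$ and tends to zero. Thus $N(p(t))\le c$ for large $t$.

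For large $j$, (13) now gives $N(\tilde p)\le c+O(1/j)<1-1/j$ throughout attempt $j$. Some attempt is therefore never abandoned, and (13) gives $\tilde p-p\to0$. ∎

### D. Exact Optimality for Predictable Leaders

Call $w$ *predictable* if any two elements of $\Omega$ that agree on $(-\infty,0]$ are equal. This holds when $w$ is a real-analytic output of a bounded solution of an autonomous real-analytic differential equation on some $\mathbb R^k$, because every element of $\Omega$ is then analytic in time. Chaotic exosystems are included. It also holds for almost periodic $w$.

The second planner forecasts from similar past episodes and mixes the resulting plans. The horizon over which a forecast is accurate is unknown. The mixture must discard plans before they become wrong, yet change slowly enough to be executed.

For $e:[0,\infty)\to[0,\infty]$, define
$$\langle e\rangle=\sup_{s\ge0}\min\{e(s),1,2/s\},\qquad2/0=\infty.$$
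This gauge is subadditive, and $\langle e_k\rangle\to0$ exactly when $e_k\to0$ locally uniformly. At each integer time $k\ge4$, do the following.

1. **Forecast.** Choose an integer $j_k\in[1,k/2]$ minimizing
$$\big\langle\|\hat w(k-\cdot)-\hat w(j-\cdot)\|\big\rangle+1/j.$$
Set $W_k(t)=\hat w(t-k+j_k)$ on $I_k=[k,3k/2]$. This uses only recorded data. A norm involving $W_k(t)$ with $t>3k/2$ is read as $\infty$.

2. **Plan.** Choose a continuous plan $p_k:I_k\to Z$, with free initial state, whose cost $r_k=\max_{I_k}d(Cz_k,W_k)$ is within $1/k$ of the infimum. This is a convex problem.

3. **Reweight.** Let $\lambda_k=0$ for $k\le4$, and let $\lambda_5$ be the unit mass at index 4. For $k\ge5$ and $4\le b<k$, set
$$
\begin{aligned}
\hat D_k(b)&=\big\langle\|W_b(k+\cdot)-W_k(k+\cdot)\|\big\rangle,\\
\lambda_{k+1}(b)&=(1-\hat D_k(b))\lambda_k(b),\qquad
\lambda_{k+1}(k)=m_k:=\sum_{b<k}\hat D_k(b)\lambda_k(b).
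\end{aligned}\tag{14}
$$

For $k\ge5$, $\lambda_k$ is a probability vector supported on $b<k$. The inequality $\hat D_k(b)<1$ forces $k+2\in I_b$. Hence $[k,k+1]\subset I_b$ whenever $\lambda_k(b)$ or $\lambda_{k+1}(b)$ is positive, and in particular such $b$ satisfy $b\ge2k/3$.

Interpolate the weights linearly between integers. With $z(0)=0$, define
$$\bar p(t)=\sum_b\lambda_t(b)p_b(t),\qquad\dot z=Az+Bv,\qquad v=\bar v+K(z-\bar z).\tag{15}$$

**Theorem 2.** Under Assumptions 1–4, let $Z$ be compact and $w$ predictable. The protocol (4), (15), (6) has a bounded continuous control input, its run is admissible, and
$$\limsup_{t\to\infty}d(y(t),w(t))=\rho_c(w).$$

*Proof.* *Step 1: the forecasts become accurate.* Fix $\delta>0$ and an integer $j_0\ge1$. By compactness of $\mathcal X$, finitely many of the pasts $\hat w(j-\cdot)$, $j\ge j_0$, form a $\delta$-net for all of them in the gauge. For large $k$, their indices are at most $k/2$, so the minimum defining $j_k$ is at most $\delta+1/j_0$. That minimum therefore tends to zero.

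It follows that $j_k\to\infty$, and that every limit point of $(S_k\hat w,S_{j_k}\hat w)$ is a pair of elements of $\Omega$ with equal pasts. By predictability, $S_k\hat w-S_{j_k}\hat w\to0$ locally uniformly on $\mathbb R$.

For $b\le k$, define the true forecast error
$$D_k(b)=\big\langle\|W_b(k+\cdot)-\hat w(k+\cdot)\|\big\rangle.$$
We have shown that $\eta_k:=D_k(k)\to0$. Subadditivity gives
$$|\hat D_k(b)-D_k(b)|\le\eta_k.\tag{16}$$

*Step 2: wrong plans lose their weight in advance.* We claim that
$$E_k:=\sum_b\lambda_k(b)D_k(b)\to0.$$
Fix $\delta\in(0,1)$ and an integer $H\ge1$, and put $c_h=2/(2/\delta+h)$. Take $k\ge H+5$ so large that $\eta_{k-h}\le c_H/2$ for $1\le h\le H$.

Suppose that $b<k$ and $D_k(b)>\delta$. Then $W_b$ has error above $\delta$ at some time $k+s$ with $s<2/\delta$. Viewing the same error from time $k-h$ gives
$$D_{k-h}(b)\ge c_h\qquad(1\le h\le H,\ b\le k-h).$$
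The case $b=k-h$ is impossible, since it would give $\eta_{k-h}\ge c_h$. Thus $b<k-H$, and (16) gives $\hat D_{k-h}(b)\ge c_h/2$ for $1\le h\le H$. By (14),
$$\lambda_k(b)\le\lambda_{k-H}(b)\prod_{h=1}^H\Big(1-\frac1{2/\delta+h}\Big)=\frac{2}{2+\delta H}\,\lambda_{k-H}(b).$$
Since $D_k\le1$, summation gives $E_k\le\delta+2/(2+\delta H)$. Letting $k\to\infty$, then $H\to\infty$, and then $\delta\to0$ proves the claim. By (16), also $m_k\le E_k+\eta_k\to0$.

*Step 3: the plans become optimal.* Let $p^\circ$ be any bounded plan with $\operatorname{dist}(p^\circ,Z)\to0$. For $a\in(0,1)$, set
$$p'(t)=\frac{1-a}a\int_t^{t+a}p^\circ(s)\,ds.$$
This is a continuous plan. By (2) and convexity it eventually lies in $Z$, and $\sup_t\|z'-z^\circ\|=O(a)$.

Since $j_k\to\infty$, the plan $p'(t-k+j_k)$ is feasible in the planning step for large $k$. Hence
$$\limsup_kr_k\le\limsup_td(Cz^\circ,w)+O(a).$$
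Letting $a\to0$ and taking the infimum over $p^\circ$ gives $\limsup_kr_k\le\rho_c(w)$.

*Step 4: execution.* For $t\in(k,k+1)$ with $k\ge5$, we have $\bar p(t)\in Z$ and
$$\frac d{dt}(z-\bar z)=F(z-\bar z)-\sum_b\dot\lambda_t(b)z_b(t).$$
The forcing tends to zero because $\sum_b|\dot\lambda_t(b)|=2m_k$ and $Z$ is compact. Thus $p-\bar p\to0$, and Lemma 1 gives boundedness and admissibility. The input is continuous because $\bar p$ is.

Let $c=\max\{1,2\sup\|\hat w\|\}$. On $[k,k+1]$, each active forecast satisfies $\|W_b(t)-\hat w(t)\|\le cD_k(b)$. Also $\lambda_t(b)\le\lambda_k(b)$ for $b<k$. Convexity of $d$ gives
$$d(C\bar z(t),\hat w(t))\le\sup_{b\ge2k/3}r_b+c(E_k+\eta_k).$$
The residual is therefore at most $\rho_c(w)$. Admissibility gives the reverse inequality. ∎

**Remark 1.** Interface (4) sends one $m$-vector per upstream leader, whereas [1] sends a single $m$-vector. With the interface of [1], each follower asymptotically recovers a fixed convex combination $\sigma_i^\star$ of the leaders. The proofs above use only the continuity of $\hat w$ and (5). They therefore apply to that interface as well, with $\sigma_i^\star$ as a single virtual leader and with benchmarks $\rho(\sigma_i^\star)$ and $\rho_c(\sigma_i^\star)$.

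### E. Necessity of the Tolerance

Consider any deterministic causal controller with fixed initial conditions. Give it direct access to $w$, and let there be no attack. Let $\operatorname{res}(w)$ be its residual, set to $\infty$ when the run is not admissible. Its *guarantee curve* is
$$G(r)=\sup\{\operatorname{res}(w):w\text{ bounded and Lipschitz},\ \rho(w)\le r\}.$$
The protocol of Theorem 1 has $G(r)\le\varepsilon$ for all $r<\varepsilon$. Matching the informed optimum without a tolerance would require $G(r)\le r$ for all $r$.

**Theorem 3.** Let $m\ge2$ and $|\mathcal T_i|\ge2$. Suppose that $Z$ imposes a speed limit,
$$V:=\sup_{(z,v)\in Z}\|C(Az+Bv)\|<\infty,$$
and contains an equilibrium whose output has norm $D>0$. Then every controller as above has $G(0)>0$. If $\varepsilon:=G(0)$ is finite, then
$$G(r)\ge D\Big(1-\frac\varepsilon r\Big)-\varepsilon\qquad(r>\varepsilon).\tag{17}$$
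If, in addition, $D$ can be taken arbitrarily large, then $G(r)=\infty$ for every $r>\varepsilon$. The protocol of Theorem 1 with tolerance $\varepsilon$ then has a guarantee at least as good at every $r\ne\varepsilon$.

*Proof.* We may assume $\varepsilon<\infty$. Choose orthonormal output coordinates in which the equilibrium output is $De_1$. Fix $\nu>0$ and consider leaders
$$\phi_1=De_1+b(t)e_2,\qquad\phi_2=a(t)\phi_1,\qquad a(t)\in[0,1].$$
Any further leaders coincide with $\phi_1$. Say that the leaders *rock with amplitude $\delta$* when $a=0$ and $b$ is a triangular wave between $\pm\delta$ with slopes $\pm\nu$. The hull is then a segment pivoting about the origin.

Every admissible run satisfies, for fixed $s\ge0$,
$$\|y(t+s)-y(t)\|\le Vs+o(1)\qquad(t\to\infty).\tag{18}$$

*Step 1: rocking forces the follower toward the pivot.* Suppose the leaders eventually rock with amplitude $\delta$. The zero plan guarantees zero on $\mathcal M_w$, so $\rho(w)=0$. The run is therefore admissible, with residual at most $\varepsilon$.

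Take consecutive times $t_+$ and $t_-=t_++2\delta/\nu$ with $b(t_\pm)=\pm\delta$. At these times the hull lies in the hyperplane $\delta y_1=\pm Dy_2$, so
$$|\delta y_1(t_\pm)\mp Dy_2(t_\pm)|\le\varepsilon(D+\delta)+o(1).$$
Adding the two inequalities and using (18),
$$\delta\big(y_1(t_+)+y_1(t_-)\big)\le2\varepsilon(D+\delta)+2DV\delta/\nu+o(1).$$
Hence
$$\liminf_{t\to\infty}y_1(t)\le\varepsilon+\varepsilon D/\delta+DV/\nu.\tag{19}$$

*Step 2: the hull collapses at the other end.* Fix $r\ge0$ and let $\delta_k=r+1/k$. In phase $k$, the leaders rock with amplitude $\delta_k$, starting from $b=0$. If this phase lasted forever, (19) would give a time $t_k$, at least one unit after its start, with
$$y_1(t_k)\le\varepsilon+\varepsilon D/\delta_k+DV/\nu+1/k.$$
By causality, the inequality remains true if the leaders' motion is changed after $t_k$.

Starting at $t_k$, raise $a$ to 1 and lower it back to 0 with slopes $\pm\nu$, while $b$ continues its wave. At the next zero of $b$, begin phase $k+1$.

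The resulting $w$ is bounded and Lipschitz. From phase $k$ onward, the equilibrium output is within $\delta_k$ of $\phi_1$. The constant equilibrium plan thus guarantees $\delta_k$ on $\mathcal M_w$ for every $k$, so $\rho(w)\le r$.

At time $t_k+1/\nu$, the hull is a single point with first coordinate $D$. Either the run is inadmissible or (18) applies. In both cases,
$$G(r)\ge D-\varepsilon-\lim_{k\to\infty}\frac{\varepsilon D}{\delta_k}-\frac{(D+1)V}\nu.$$
Let $\nu\to\infty$. If $\varepsilon=0$, the choice $r=0$ gives $G(0)\ge D$, a contradiction. The choice $r>\varepsilon$ gives (17).

If $D$ is unbounded, (17) gives $G(r)=\infty$ for $r>\varepsilon$. For $r<\varepsilon$, monotonicity gives $G(r)\ge\varepsilon$, while the protocol of Theorem 1 guarantees at most $\varepsilon$. ∎

## IV. Illustrative Examples

### A. Quadrotors with Suspended Loads

The leaders simulated in [1] are analytic and quasi-periodic, and hence predictable. The followers are minimum phase, so each has a bounded plan that tracks an upstream leader exactly. For any compact constraint set containing that plan, Theorem 2 gives zero residual under the same attacks. The simulation in [1] reports a late-time containment error of 7.23 m. A persistent error of this kind is therefore not forced by nondisclosure.

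### B. A Nonminimum-Phase Follower and a Chaotic Leader

Let $\dot x_1=x_2$, $\dot x_2=u$, and $y=x_1-x_2$, with measured state. The transfer function is $(1-s)/s^2$. Let the single leader $\phi$ be a coordinate of the Lorenz system, with $|\phi|\le\bar\phi$ and $|\dot\phi|\le\bar\nu$. The plan
$$z_1(t)=\int_0^\infty e^{-s}\phi(t+s)\,ds,\qquad z_2=z_1-\phi,\qquad v=z_2-\dot\phi$$
has output $\phi$, and satisfies $|z_1|\le\bar\phi$, $|z_2|\le\bar\nu$, and $|v|\le2\bar\nu$.

This plan depends on the whole future of a chaotic signal. Nevertheless, if $Z$ is compact and contains that box, Theorem 2 gives $y-\phi\to0$ without preview or knowledge of the Lorenz equations.

## V. Conclusion

For known linear followers with convex constraints, withholding the leader model does not prevent meeting any prescribed steady-state tolerance above the informed optimum. With compact constraints and predictable leaders, the clairvoyant optimum is attained without a tolerance. Under the hypotheses of Theorem 3, no deterministic model-free controller attains the informed optimum for all leaders, so the need to commit to a tolerance is a real cost of nondisclosure. These results concern steady state. They do not bound the adaptation time or the final controller order, and the planner of Theorem 2 stores the whole past.
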